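# When M-Well-Posedness Implies B-Well-Posedness for Convex Generalized Set Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A B-well-posed generalized set equilibrium problem is M-well-posed. We determine the normal cones with nonempty interior in Banach spaces for which the converse holds for all convex problems, meaning problems whose image sets have closed convex upper sets and connected lower sections. Among problems whose minimizing mapping is bounded above, the converse holds exactly when the cone is uniformly rotund, and we find the modulus of the implication up to absolute constants. Without the bound, it holds exactly when the ordered space has dimension at most two. If the tolerance vector may depend on the point, and the bound is measured against that vector, it holds exactly when the Hilbert geometry of the cone is Gromov hyperbolic. A Hölder estimate is then automatic.

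## 1. Introduction and Preliminaries

Throughout, $X$ and $Z$ are real Hausdorff topological vector spaces, $K\subset X$ is nonempty, closed and convex, and $Y\ne\{0\}$ is a real Banach space. The cone $C\subset Y$ is closed, convex, pointed and normal, with $\operatorname{int}C\neq\emptyset$. Normality is automatic if $\dim Y<\infty$. We write $a\le b$ for $b-a\in C$, and $[a,b]$ always denotes a line segment.

Take $T:K\rightrightarrows Z$ and $f:Z\times K\times K\rightrightarrows Y$ with $f(s,x,x)=\{0\}$. A point $x\in K$ solves the generalized set equilibrium problem (GSEP) if, for some $s\in T(x)$,

$$f(s,x,K)\cap(-\operatorname{int}C)=\emptyset .\tag{1}$$

The solution set is $\Omega$. Following Lin [1], put $\operatorname{Min}_wA=\{\eta\in A:A\cap(\eta-\operatorname{int}C)=\emptyset\}$ and define the minimizing mapping

$$\Phi(s,x)=\operatorname{Min}_w f(s,x,K).\tag{2}$$

Then (1) says that $0\in\Phi(s,x)$.

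This relation can be relaxed in two ways. B-well-posedness, due to Bednarczuk [2], concerns the points where $\Phi$ comes close to $C$. M-well-posedness, due to Miglierina and Molho [3], concerns those where $\Phi$ comes close to $0$. The first property implies the second. They were compared in [4] for vector optimization, in [5] for vector equilibrium problems, and in [1] for (GSEP). The converse in [1, Proposition 8], modelled on [5], assumes that for every neighborhood $W$ of $0$ in $Y$ there is a neighborhood $V$ of $0$ with

$$\Phi(s,x)\cap(C+V)\subset W\qquad\forall x\in K\setminus\operatorname{cl}\Omega,\ s\in T(x).\tag{3}$$

This is restrictive. It already fails for $f(s,x,y)=\{y-x\}$ with $K=[0,1]^2$ and $C=\mathbb R^2_+$, where $\Phi$ contains $(1/2,-\tau)$ at $x=(1/2,\tau)$.

We ask instead *for which cones the converse is automatic for convex problems*. This question does not seem to have been considered. For problems with $\Phi$ bounded above, the answer is the uniformly rotund cones (Theorem 8). With no bound on $\Phi$, it is the cones of dimension at most two (Theorem 10). For point-dependent tolerance vectors, with $\Phi$ bounded above relative to them, it is the cones with Gromov hyperbolic Hilbert geometry (Theorem 12). In each case, every other cone has a counterexample that is a continuous vector variational inequality on a planar half-strip with compact solution set.

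For $u\in\operatorname{int}C$, set

$$\|y\|_u=\min\{t\ge0:-tu\le y\le tu\},\qquad m_u(y)=\max\{t\in\mathbb R:tu\le y\}.\tag{4}$$

Let $\Lambda_u$ be the set of $\lambda\in Y^*$ that are nonnegative on $C$ and satisfy $\lambda(u)=1$. We use the following standard facts [6]. The norm $\|\cdot\|_u$ is equivalent to that of $Y$ and is increasing on $C$. Also $\partial C=\{m_u=0\}$, and

$$\|y\|_u=\max_{\lambda\in\Lambda_u}|\lambda(y)|,\qquad m_u(y)=\min_{\lambda\in\Lambda_u}\lambda(y).\tag{5}$$

Distance in the norm $\|\cdot\|_u$ is written $\operatorname{dist}_u$.

**Definition 1.** A *scale* is a mapping $e:K\to\operatorname{int}C$. For $\tau>0$, let

$$\begin{aligned}\Omega_B(\tau)&=\{x\in K:\ \eta\ge-\tau e(x)\text{ for some }s\in T(x),\ \eta\in\Phi(s,x)\},\\ \Omega_M(\tau)&=\{x\in K:\ \|\eta\|_{e(x)}\le\tau\text{ for some }s\in T(x),\ \eta\in\Phi(s,x)\}.\end{aligned}\tag{6}$$

(GSEP) is *B-well-posed for $e$* if $\Omega\ne\emptyset$ and, for every neighborhood $U$ of $0$ in $X$, there is $\tau>0$ with $\Omega_B(\tau)\subset\Omega+U$. It is *M-well-posed for $e$* if the same holds with $\Omega_M$. We call $\Phi$ *$e$-bounded* if there is $R>0$ such that $\eta\le Re(x)$ whenever $x\in K$, $s\in T(x)$ and $\eta\in\Phi(s,x)$.

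Clearly $\Omega\subset\Omega_M(\tau)\subset\Omega_B(\tau)$. The sets $\{\|y\|_u\le\tau\}$ form a neighborhood base at $0$, so all constant scales give the same notions, namely those of [1, Definitions 3 and 5]. In that case we omit "for $e$" and say that $\Phi$ is *bounded above*. Point-dependent tolerance vectors are customary in Levitin–Polyak well-posedness; see [7].

**Definition 2.** A set $A\subset Y$ is *admissible* if $A+C$ is closed and convex and $A\cap(a-C)$ is connected for every $a\in A$. (GSEP) is *convex* if $f(s,x,K)$ is admissible for all $x\in K$ and $s\in T(x)$.

Compact convex sets are admissible. Applied to $F=f(s,x,\cdot)$, the next lemma shows that the usual convexity assumptions are covered.

**Lemma 3.** *Let $X$ be locally convex and $K$ weakly compact. Let $F:K\rightrightarrows Y$ be upper semicontinuous with nonempty compact convex values, and suppose that $tF(y)+(1-t)F(z)\subset F(ty+(1-t)z)+C$ for $y,z\in K$ and $t\in[0,1]$. Then $F(K)$ is admissible.*

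*Proof.* The set $G=\{(y,v):y\in K,\ v\in F(y)+C\}$ is closed and convex, hence weakly closed. Since $K$ is weakly compact, its projection $F(K)+C$ is closed and convex. On the convex set $\{y:(y,a)\in G\}$, the mapping $y\mapsto F(y)\cap(a-C)$ is upper semicontinuous with nonempty connected values. Its image $F(K)\cap(a-C)$ is therefore connected. □

For $u\in\operatorname{int}C$ and $\tau>0$, define

$$\rho_u(\tau)=\sup\{\|a-b\|_u:\ a,b\in C,\ \|a\|_u=\|b\|_u\le1,\ m_u(a+b)\le\tau\}.\tag{7}$$

This is a conic analogue of the inverse modulus of convexity of a norm. It is nondecreasing, and halving $a$ and $b$ shows that $\rho_u(\tau)\le2\rho_u(\tau/2)$.

Hilbert's metric on the rays of $\operatorname{int}C$ is $h(v,v')=\log(\|v\|_{v'}\|v'\|_v)$. Line segments project to geodesics; see [8] for this metric in infinite dimensions. By (4) and (5), for all $\mu,\varphi\in\Lambda_u$,

$$h(v,u)=\log\frac{\|v\|_u}{m_u(v)},\qquad h(v,v')\ge\log\frac{\mu(v)\varphi(v')}{\mu(v')\varphi(v)}.\tag{8}$$

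**Definition 4.** The cone $C$ is

(i) *uniformly rotund* if $\rho_u(\tau)\to0$ as $\tau\to0$ for some $u\in\operatorname{int}C$;

(ii) *hyperbolic* if there is $\delta\ge0$ such that, for all $v_1,v_2,v_3\in\operatorname{int}C$, each point of $[v_1,v_2]$ is within $h$-distance $\delta$ of $[v_1,v_3]\cup[v_3,v_2]$.

Condition (ii) is Gromov hyperbolicity of $h$, for which it suffices to test one geodesic between each pair of points.

## 2. From M-Well-Posed to B-Well-Posed

In this section $Y$ and $C$ are fixed, and "every convex (GSEP)" ranges over all $X,Z,K,T,f$. We begin with a construction that supplies all our counterexamples.

**Example 5.** Suppose that $0<r\le1$, $0<\tau_n\to0$, $u_n,c_n\in\operatorname{int}C$ and $d_n\in\partial C$ satisfy

$$d_n-c_n\ge-\tau_nu_n,\qquad \operatorname{dist}_{u_n}(c_n,[0,d_n])\ge r.\tag{9}$$

Then there are a continuous scale $e$ and a convex (GSEP) with compact solution set that is M-well-posed for $e$ but not B-well-posed for $e$. The scale is constant if all $u_n$ are equal, and $\Phi$ is $e$-bounded if $\sup_n\|d_n\|_{u_n}<\infty$.

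*Solution.* Define a continuous path $s\mapsto(u(s),c(s),d(s))$ on $\mathbb R$ as follows. It equals $(u_1,u_1,0)$ for $s\le1$. On $[n,n+1]$ it follows the polygonal line through

$$(u_n,u_n,0),\ (u_n,c_n,0),\ (u_n,c_n,d_n),\ (u_n,c_n,0),\ (u_n,u_n,0),\ (u_{n+1},u_{n+1},0).$$

Along the path, $u,c\in\operatorname{int}C$, $d\in\partial C$, and

$$\|c+td\|_u\ge r/2\qquad\forall t\ge-1.\tag{10}$$

Indeed, on the second and third legs this follows from (9) for $t\le0$, and from $\|c_n\|_{u_n}\ge r$ for $t\ge0$. On the first and fourth legs, $d=0$ and $\|(1-\theta)c_n+\theta u_n\|_{u_n}\ge\max\{(1-\theta)r,\theta\}$. Elsewhere $d=0$ and $c=u$.

Let $X=\mathbb R^2$, $Z=\mathbb R$, $K=[0,\infty)\times[0,1]$, $T(x)=\{x_1\}$, $e(x)=u(x_1)$, and

$$f(s,x,y)=\Big\{\frac{y_1-x_1}{\max\{1,s\}}\,c(s)+(y_2-x_2)\,d(s)\Big\}.$$

For $s=x_1$, the set $f(s,x,K)$ is a translate of the convex set $D=\mathbb R_+c(s)+[0,d(s)]$. Since $0\in D\subset C$, we have $D+C=C$, so the problem is convex. Moreover $\operatorname{Min}_wD=D\cap\partial C=[0,d(s)]$. Hence

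$$\Phi(s,x)=[0,d(s)]-x_2d(s)-\min\{1,s\}\,c(s).$$

For $s\le1$ this set is $\{-su_1\}$. For $s\ge1$, its elements have $e(x)$-norm at least $r/2$, by (10). Thus $\Omega=\{0\}\times[0,1]$, and $\Omega_M(\tau)=[0,\tau]\times[0,1]$ for $\tau<r/2$. The problem is M-well-posed for $e$.

Choose $s_n\ge n$ at which the path equals $(u_n,c_n,d_n)$. Then $d_n-c_n\in\Phi(s_n,(s_n,0))$, so $(s_n,0)\in\Omega_B(\tau_n)$. The problem is therefore not B-well-posed for $e$. Finally, every element of $\Phi(s,x)$ is at most $d(s)$, which gives the assertion on boundedness.

The data in (9) will come from the following lemma.

**Lemma 6.** *Let $u\in\operatorname{int}C$, $\tau>0$ and $a,b\in C$, with $\|a\|_u=\|b\|_u=H$ and $\sigma:=m_u(a+b)\le\tau$. Put $c=a+\tau u\in\operatorname{int}C$ and $d=a+b-\sigma u\in\partial C$. Then*

$$-2\tau u\le d-c\le Hu,\qquad \|d\|_u\le2H,\qquad \operatorname{dist}_u(c,[0,d])\ge\tfrac14\|a-b\|_u-2\tau .$$

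*Proof.* The first two assertions follow from $d-c=b-(\sigma+\tau)u$ and $0\le d\le a+b$. For $t\in[0,1]$, put $g=(1-t)a-tb$. Then $\|g\|_u\ge|1-2t|H$ and $a-b=2g+(2t-1)(a+b)$. Hence $\|a-b\|_u\le4\|g\|_u$. Since $c-td=g+(\tau+t\sigma)u$, the last assertion follows. □

The positive results rest on the next estimate. It is suggested by the classical connectedness of efficient frontiers (see [9]): a frontier that runs through a thin neighborhood of a line, on both sides of $0$, must pass near $0$. The proof needs no compactness.

**Proposition 7.** *Let $u\in\operatorname{int}C$ and $0<\tau\le R$. Consider the admissible sets $A$ that contain $0$ and have a point $\eta\in\operatorname{Min}_wA$ with $-\tau u\le\eta\le Ru$.*

*(a) If $\rho_u(t)\to0$ as $t\to0$, then every such set satisfies*

$$\operatorname{dist}_u(0,\operatorname{Min}_wA)\le\tau+6R\rho_u(\tau/R).\tag{11}$$

*(b) The supremum of the left side of (11) over all such sets is at least $\frac1{17}\big(\tau+R\rho_u(\tau/R)\big)$.*

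*Proof.* We omit the subscript $u$.

(a) Put $b=\eta+\tau u\in C$, $H=\|b\|\le2R$ and $r=2R\rho(\tau/R)$. If $H\le\tau+2r$, then $\|\eta\|\le\max\{H,\tau\}\le\tau+2r$, and (11) holds. Assume that $H>\tau+2r$. Choose $\varphi\in\Lambda$ with $\varphi(b)=H$, so that $\varphi(\eta)>0$.

The convex set $A+C$ misses $\eta-\operatorname{int}C$. By separation, some $\lambda\in\Lambda$ satisfies $\lambda\ge\lambda(\eta)$ on $A+C$. In particular $\lambda(\eta)\le0$, so $\lambda(b)\le\tau$. The set

$$P=\{p\in A+C:\ p\le b,\ \varphi(p)=0\}$$

is closed and convex and contains $0$. We claim that

$$\|p\|\le3r\qquad\forall p\in P.\tag{12}$$

Let $c=b-p\in C$. Then $\varphi(c)=H$, so $\|c\|\ge H$. Also $\lambda(c)\le\lambda(b)-\lambda(\eta)=\tau$. Thus $c'=Hc/\|c\|$ has norm $H$, and $m(b+c')\le\lambda(b+c')\le2\tau$. Applying (7) to $b/(2R)$ and $c'/(2R)$ gives $\|b-c'\|\le r$. Consequently $H^2/\|c\|=\varphi(c')\ge H-r$, and

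$$\|c-c'\|=\|c\|-H\le\frac{Hr}{H-r}\le2r .$$

This proves (12). We now distinguish two cases.

*Case 1.* For some $\delta>0$, no $p\in P$ satisfies $p\le\eta+\delta u$. Separating $P$ from $\eta+\delta u-\operatorname{int}C$ gives $\mu\in\Lambda$ with

$$v:=\inf_P\mu\ge\mu(\eta)+\delta .$$

Take $p_n\in P$ with $\mu(p_n)\to v$. Since $A+C$ is closed and $\lambda$ is bounded below on it, there is a largest $t_n\ge0$ with $p_n-t_nu\in A+C$. Choose $a_n\in A$ with $a_n\le p_n-t_nu$. Maximality of $t_n$ implies that $a_n\in\operatorname{Min}_wA$.

We have $a_n,\eta\le b$ and $\varphi(a_n)\le0<\varphi(\eta)$. Hence $z_n=(1-\theta_n)a_n+\theta_n\eta$ belongs to $P$ for some $\theta_n\in[0,1)$. Then

$$v\le\mu(z_n)\le(1-\theta_n)\mu(p_n)+\theta_n(v-\delta),$$

so $\theta_n\to0$. By (12), $\limsup_n\|a_n\|\le3r$, which gives (11).

*Case 2.* There are $p_n\in P$ and $0<\delta_n\to0$ with $c_n=\eta+\delta_nu-p_n\in C$. Then $\lambda(c_n)\le\delta_n$ and $\|c_n\|\ge\varphi(c_n)\ge\varphi(\eta)$. Therefore

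$$\left\|\frac{c_n}{\|c_n\|}-\frac{c_k}{\|c_k\|}\right\|\le\rho\Big(\frac{\delta_n+\delta_k}{\varphi(\eta)}\Big),$$

and $c_n/\|c_n\|$ is a Cauchy sequence. The norms $\|c_n\|$ are bounded by (12), so a subsequence of $c_n$ converges. The corresponding $p_n$ converge to some $p\in P$ with $p\le\eta$.

Choose $a\in A$ with $a\le p$. The connected set $A\cap(\eta-C)$ contains $a$ and $\eta$, and $\varphi(a)\le0<\varphi(\eta)$. It thus contains a point $q$ with $\varphi(q)=0$. This point lies in $P$, and it is weakly minimal because $q\le\eta$. Now (12) gives (11).

(b) By homogeneity, assume that $R=1$, and call the supremum $\omega$. The segment $A=[-\tau u,0]$ shows that $\omega\ge\tau$. Take any pair $a,b$ occurring in the definition of $\rho(\tau/2)$, and let $c,d$ be given by Lemma 6 with tolerance $\tau/2$. The set $A=\operatorname{conv}\{0,c,d\}-c$ has $\operatorname{Min}_wA=[0,d]-c$, and it qualifies with $\eta=d-c$. Hence

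$$\omega\ge\tfrac14\rho(\tau/2)-\tau\ge\tfrac18\rho(\tau)-\omega .$$

Thus $\rho(\tau)\le16\omega$ and $\tau+\rho(\tau)\le17\omega$. □

We can now settle the question for the notions of [1].

**Theorem 8.** *The following statements are equivalent.*

*(i) Every M-well-posed convex (GSEP) whose minimizing mapping is bounded above is B-well-posed.*

*(ii) $C$ is uniformly rotund.*

*In this case $\rho_u(\tau)\to0$ as $\tau\to0$ for every $u\in\operatorname{int}C$. For a convex (GSEP) with scale $e\equiv u$ and all values of $\Phi$ at most $Ru$,*

$$\Omega_B(\tau)\subset\Omega_M\big(2\tau+6R\rho_u(\tau/R)\big),\qquad0<\tau\le R.\tag{13}$$

*Proof.* Suppose that $\rho_u(\tau)\to0$ for some $u$. Proposition 7(a), applied to $A=f(s,x,K)$, gives (13) for this $u$. The additional $\tau$ allows for the distance in (11) not being attained. Statement (i) follows.

Now suppose that $\rho_u(\tau)\not\to0$ for some $u$. There are $r\in(0,1]$, numbers $\tau_n\to0$ with $0<2\tau_n\le r$, and $a_n,b_n\in C$ such that

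$$\|a_n\|_u=\|b_n\|_u\le1,\qquad m_u(a_n+b_n)\le\tau_n,\qquad\|a_n-b_n\|_u\ge8r .$$

Lemma 6 gives (9) with $u_n=u$, tolerances $2\tau_n$, and $\|d_n\|_u\le2$. By Example 5, (i) fails. □

**Remark 9.** (a) If $\dim Y<\infty$, compactness shows that $C$ is uniformly rotund exactly when $\partial C$ contains no two-dimensional convex cone. Thus Theorem 8(i) holds for all second-order cones. It fails for $\mathbb R^n_+$ and for the positive semidefinite $n\times n$ matrices when $n\ge3$.

(b) Let $E$ be a Banach space, $C=\{(t,z)\in\mathbb R\times E:t\ge\|z\|\}$ and $u=(1,0)$. Then $\|(t,z)\|_u=|t|+\|z\|$ and $m_u(t,z)=t-\|z\|$.

Unit vectors $x,y\in E$ give $a=(1,x)/2$ and $b=(1,y)/2$, with $m_u(a+b)=1-\|x+y\|/2$ and $\|a-b\|_u=\|x-y\|/2$. Conversely, let $a=(t_1,x/2)$ and $b=(t_2,y/2)$ be unit vectors of $C$. Then $\|x\|,\|y\|\le1$, $1-\|x+y\|/2\le m_u(a+b)$, and $\|a-b\|_u\le\|x-y\|$.

Hence *Theorem 8(i) holds for this cone exactly when $E$ is uniformly convex*. For $E=L^p[0,1]$ with $1<p<\infty$, Hanner's estimates [10] show that $\rho_u(\tau)$ has order $\tau^{1/\max\{2,p\}}$. By Proposition 7(b), this exponent in (11) is optimal.

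We next remove the bound on $\Phi$.

**Theorem 10.** *Every M-well-posed convex (GSEP) is B-well-posed if and only if $\dim Y\le2$. In that case $\Omega_B(\tau)\subset\Omega_M(8\tau)$ for every convex (GSEP), every scale and every $\tau>0$.*

*Proof.* Fix $u\in\operatorname{int}C$. If $\dim Y=1$, then $\rho_u=0$. If $\dim Y=2$, choose coordinates with $C=\mathbb R^2_+$ and $u=(1,1)$, and let $a,b\in C$ have the same norm $H$. If they attain $H$ in the same coordinate, the other coordinate of $a+b$ equals $m_u(a+b)$ and is at least $\|a-b\|_u$. Otherwise $m_u(a+b)\ge H\ge\|a-b\|_u$.

In either dimension, $\rho_u(\tau)\le\tau$. The right side of (11) is then at most $7\tau$, whatever $u$ and $R$ are. Since each $\eta$ satisfies $\eta\le Ru$ for some $R\ge\tau$, the stated inclusion follows.

Let $\dim Y\ge3$, and restrict $m_u$ to a three-dimensional subspace containing $u$. This concave function is differentiable at some point outside $\mathbb Ru$. It is positively homogeneous and satisfies $m_u(y+tu)=m_u(y)+t$. Hence it is differentiable at some $a\in\partial C$ with $\|a\|_u=1$. Its derivative $\lambda$ there satisfies $\lambda(a)=0$, $\lambda(u)=1$, and $m_u\le\lambda$ on the subspace.

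Choose $g\in\ker\lambda\setminus\mathbb Ra$, so that $m_u(a+tg)=o(t)$ as $t\downarrow0$. Let $b_t$ be the unit vector in the direction of $a+tg-m_u(a+tg)u\in\partial C$. Then

$$m_u(a+b_t)\le\lambda(b_t)=o(t),\qquad\|a-b_t\|_u\ge t\operatorname{dist}_u(g,\mathbb Ra)+o(t).$$

Dividing $a$ and $b_t$ by $\|a-b_t\|_u$ gives pairs $a_n,b_n\in C$ with $\|a_n\|_u=\|b_n\|_u$, $\|a_n-b_n\|_u=1$ and $m_u(a_n+b_n)\to0$. For large $n$, Lemma 6 gives (9) with $u_n=u$ and $r=1/8$. Example 5 completes the proof. □

For variable scales, we need control of $\rho_u$ that is uniform in $u$. In finite dimensions, the next lemma is a form of Benoist's results relating hyperbolicity to uniform strict convexity [11]. His compactness argument is not available here, so we give a direct proof.

**Lemma 11.** *The following statements are equivalent.*

*(i) $C$ is hyperbolic.*

*(ii) There is $\alpha\in(0,1)$ such that $\rho_u(\tau)\le5\tau^\alpha$ for all $u\in\operatorname{int}C$ and $0<\tau\le1$.*

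*(iii) There is $\tau\in(0,1)$ such that $\rho_u(\tau)\le1/4$ for all $u\in\operatorname{int}C$.*

*Proof.* Clearly (ii) implies (iii).

Assume (iii). Let $v_1,v_2,v_3\in\operatorname{int}C$ and $u\in[v_1,v_2]$, and put $a_i=v_i/\|v_i\|_u$. If $m_u(a_i+a_3)>\tau$ for $i=1$ or $i=2$, then $h(u,a_i+a_3)\le\log(2/\tau)$ by (8), and the ray of $a_i+a_3$ meets $[v_i,v_3]$.

Otherwise (iii) gives $\|a_1-a_2\|_u\le1/2$. Write $u=\beta a_1+\gamma a_2$ with $\beta,\gamma\ge0$. Monotonicity of the norm gives $\beta,\gamma\le1$, and so

$$2a_1\ge(\beta+\gamma)a_1=u+\gamma(a_1-a_2)\ge u/2 .$$

Hence $h(u,v_1)\le\log4$. This proves (i) with $\delta=\log(4/\tau)$.

Assume (i), and put $N=100\exp\delta$. Fix $u\in\operatorname{int}C$, $0<\tau\le1$, and distinct $a,b\in C$ with $\|a\|_u=\|b\|_u=1$ and $m_u(a+b)\le\tau$. Choose $\lambda\in\Lambda_u$ with $\lambda(a+b)\le\tau$. For $t>0$, set

$$w=a-b,\qquad z_t=\tfrac12(a+b)+tu,\qquad\ell(t)=\max\{\theta\ge0:z_t\pm\theta w\in C\}.$$

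The function $\ell$ is nondecreasing and at least $1/2$. Since $z_1\le2u$, we have $\|w\|_u\le2/\ell(1)$. We claim that

$$\ell(Nt)\ge(1+1/N)\,\ell(t)\qquad\text{for }\tau\le t\le1/N.\tag{14}$$

Suppose that this fails at $t$, and write $\ell=\ell(t)$. After interchanging $a$ and $b$ if necessary, $z_{Nt}+(1+1/N)\ell w\notin C$. Choose $\mu\in\Lambda_u$ negative at this point, and put $\kappa=-\ell\mu(w)>0$. Consider the points

$$v_1=z_t,\qquad v_2=z_{Nt}+\ell w,\qquad v_3=z_{2t}+\ell w,\qquad q=\tfrac12(v_1+v_2).$$

They lie in $\operatorname{int}C$, because $-z_t\le\ell w\le z_t$. These two inequalities also yield the following estimates.

First, $\lambda(v_1)\le2t$ and $\lambda(v_3)\le2\lambda(v_1)+t\le5t$, whereas $v_2\ge(N-1)tu$. Thus

$$\lambda\le5t\ \text{ on }[v_1,v_3],\qquad\lambda(q)\ge(N-1)t/2 .$$

Second, $\mu(v_3)\le\mu(v_2)<\kappa/N$, whereas $\mu(v_1)\ge\kappa$. Thus

$$\mu<\kappa/N\ \text{ on }[v_3,v_2],\qquad\mu(q)\ge\kappa/2 .$$

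Third, choose $\varphi\in\Lambda_u$ with $\varphi(a)=1$. Then $\varphi(w)\ge0$, so $\varphi\ge1/2$ on the whole triangle. Also $\varphi(v_1)\le2$ and $\varphi(v_2)\le\varphi(z_{Nt})+\varphi(z_t)\le4$, so $\varphi(q)\le3$.

By (8), the distance from $q$ to $[v_1,v_3]$ is at least $\log((N-1)/60)$, and its distance to $[v_3,v_2]$ is at least $\log(N/12)$. Both exceed $\delta$. This contradiction proves (14).

Define $\alpha$ by $N^\alpha=1+1/N$, and let $k\ge0$ be the largest integer with $N^k\tau\le1$. Iterating (14) gives $\ell(1)\ge N^{k\alpha}/2\ge(N\tau)^{-\alpha}/2$. Therefore $\|a-b\|_u\le4(N\tau)^\alpha\le5\tau^\alpha$.

Finally, let $a,b$ have common norm $H\le1$ instead. If $H\le\tau$, then $\|a-b\|_u\le H\le\tau^\alpha$. Otherwise rescaling gives $\|a-b\|_u\le5H(\tau/H)^\alpha\le5\tau^\alpha$. This proves (ii). □

**Theorem 12.** *The following statements are equivalent.*

*(i) For every convex (GSEP) and every scale $e$ such that $\Phi$ is $e$-bounded, M-well-posedness for $e$ implies B-well-posedness for $e$.*

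*(ii) $C$ is hyperbolic.*

*In this case there is $\alpha\in(0,1)$, depending only on $C$, such that every convex (GSEP) with $\Phi$ $e$-bounded with constant $R$ satisfies*

$$\Omega_B(\tau)\subset\Omega_M\big(32R^{1-\alpha}\tau^\alpha\big),\qquad0<\tau\le R.\tag{15}$$

*Proof.* Let $C$ be hyperbolic and $x\in\Omega_B(\tau)$. Apply Proposition 7(a) with $u=e(x)$, together with Lemma 11(ii). For some $s\in T(x)$,

$$\operatorname{dist}_{e(x)}(0,\Phi(s,x))\le\tau+30R(\tau/R)^\alpha<32R^{1-\alpha}\tau^\alpha .$$

This gives (15), and hence (i).

If $C$ is not hyperbolic, Lemma 11(iii) fails for each $\tau_n=1/(64n)$. There are then $u_n\in\operatorname{int}C$ and $a_n,b_n\in C$ with

$$\|a_n\|_{u_n}=\|b_n\|_{u_n}\le1,\qquad m_{u_n}(a_n+b_n)\le\tau_n,\qquad\|a_n-b_n\|_{u_n}>1/4 .$$

Lemma 6 gives (9) with $r=1/32$, tolerances $2\tau_n$, and $\|d_n\|_{u_n}\le2$. By Example 5, (i) fails. □

**Remark 13.** The classes of cones in Theorems 10, 12 and 8 increase strictly, in this order. The second-order cone in $\mathbb R^3$ is hyperbolic, since its Hilbert geometry is the Klein model of the hyperbolic plane. On the other hand, a finite-dimensional Gromov hyperbolic Hilbert domain has $C^1$ boundary [12]. The cone over a lens bounded by two circular arcs is therefore uniformly rotund but not hyperbolic.

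We close by returning to condition (3). For convex problems over a uniformly rotund cone, it need only be checked for a single bounded set $W$, however large.

**Corollary 14.** *Let $C$ be uniformly rotund, and let (GSEP) be convex and M-well-posed. If (3) holds for one bounded set $W\subset Y$ and one neighborhood $V$ of $0$, then (GSEP) is B-well-posed.*

*Proof.* Take a constant scale $u$ and $R>0$ with $W\subset Ru-C$. Let $\tau\le R$ be so small that $-\tau u\in V$. If $x\in K\setminus\operatorname{cl}\Omega$, $s\in T(x)$ and $\eta\in\Phi(s,x)$ satisfies $\eta\ge-\tau u$, then $\eta\le Ru$ by (3). Proposition 7(a) gives

$$\Omega_B(\tau)\subset\operatorname{cl}\Omega\ \cup\ \Omega_M\big(2\tau+6R\rho_u(\tau/R)\big).$$

For any neighborhood $U$ of $0$ in $X$, the right side lies in $\Omega+U$ once $\tau$ is small enough. □
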